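\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}

\title{On Differentially Private Subspace Estimation\\ Without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

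\begin{document}
\maketitle

\begin{abstract}
When a dataset lies in, or very near, a $k$-dimensional subspace of $\R^d$, the subspace can be estimated privately from a number of points that does not depend on $d$. The known algorithms rely on a curator who holds raw points side by side. We ask whether such datasets are still easy when nobody may do so.

For pan-private algorithms, whose memory must itself be private, the cost of the dimension turns out to be logarithmic. We give a polynomial-time algorithm that uses $\tilde O(k^{3/2}\log d)$ randomly ordered points, in place of the previous $\tilde O(k\sqrt d)$. We also prove that $\Omega(k\log d)$ points are necessary for every $k\ge2$, even when the data has rank exactly $k$. For one round of shuffling or secure aggregation that is robust to dropouts, low rank does not help: for every $k\ge4$, data of rank exactly $k$ requires $\Omega(k\sqrt d)$ users, which is the cost of worst-case data.
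\end{abstract}

\section{Introduction}

Many tasks in differential privacy (DP) \cite{DMNS06} require about $\sqrt d$ points in dimension $d$. Structure in the data can remove this cost. For subspace estimation, Tsfadia \cite{Tsf24} identified the relevant structure: for fixed rank, a multiplicative singular-value gap of roughly $1/\sqrt d$ is what makes the number of points independent of $d$. That result is in the central model, where a trusted curator sees the whole dataset.

\paragraph{Example: a single direction.} Suppose that every point equals $v$ or $-v$, for an unknown unit vector $v$. Divide the sphere into small cells and keep a counter for each cell, perturbed by bounded noise. After $O(\log(1/\delta)/\eps)$ points, the largest counter identifies a cell that contains $v$ or $-v$. No raw point is ever stored, and $d$ plays no role. Histograms with such domain-independent error also exist in the shuffle model \cite{BC20}.

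\paragraph{Higher rank.} The example works because points repeat. Points in a plane need not repeat, and their structure is visible only when three of them are compared. Accordingly, the dimension-free algorithms of \cite{SS21,AL22,Tsf24} compute spans of groups of raw points.

\begin{question}\label{q:main}
Is a dataset that is close to a low-dimensional subspace still easy when no party is trusted to hold raw points together?
\end{question}

\subsection{Motivation: Federated Training}

A main reason to estimate subspaces privately is to project gradients onto them, which reduces the noise in private training (see \cite{Tsf24}). In federated training the gradients belong to users. The server sees only an aggregate, or keeps a running summary that may later be breached. If finding the subspace costs $\sqrt d$ users in these settings, it is as expensive as the noise it was meant to avoid.

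\subsection{Subspace Estimation}

A dataset is a matrix $X\in\R^{n\times d}$ whose rows $x_1,\dots,x_n$ belong to the unit sphere $\cS_d$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. We use the accuracy notion of \cite{DTTZ14} and the easiness measure behind the weak estimators of \cite{Tsf24}.

\begin{definition}[Subspace estimator]
A rank-$k$ projection $\hPi$ is \emph{$\alpha$-useful} for $X$ if $\norm{X\hPi}_F^2\ge\sum_{i\le k}\sigma_i^2-\alpha n$. The dataset is \emph{$\gamma$-easy} if $\sigma_k^2\ge0.01n/k$ and $\sum_{i>k}\sigma_i^2\le\gamma^2\sigma_k^2$. A \emph{$(k,\gamma)$-estimator} is a mechanism that, given the rows of any $\gamma$-easy dataset in uniformly random order, outputs a $0.001$-useful rank-$k$ projection with probability at least $0.9$.
\end{definition}

Privacy is always required for all datasets and all orders. We assume $\eps\in(0,1]$ and $\delta\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(n/\delta)$ only.

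\subsection{Prior Works}

Adding Gaussian noise to $X^TX$ gives a useful projection for every dataset once $n=\tilde O(k\sqrt d/\eps)$, and this is optimal in the worst case \cite{DTTZ14}. Well-spread data of rank exactly $k$ needs only $\tilde O(k/\eps)$ points \cite{SS21,AL22}. For $\gamma$-easy data and constant $\eps$, \cite{Tsf24} gives an upper bound of $k+k^2\gamma\sqrt d$ and a lower bound of $\gamma\sqrt{kd}$, up to logarithms and for suitable ranges of $\gamma$.

The noisy matrix $X^TX$ is a sum, so it can be computed in both models below. To our knowledge, its cost of $\tilde O(k\sqrt d/\eps)$ was the best bound in either model for $k\ge2$, even at $\gamma=0$. We also know of no earlier lower bound at $\gamma=0$ that grows with $d$.

\subsection{Defining the Trust Models}

\begin{definition}[Pan-privacy \cite{DNPRY10,AJM20}]
A streaming algorithm computes each state $S_t$ from $S_{t-1}$, the point $x_t$ and fresh coins. It computes its output from $S_n$ and fresh coins. It is \emph{$(\eps,\delta)$-pan-private} if, for every $t$, the pair consisting of $S_t$ and the output is an $(\eps,\delta)$-DP function of the stream.
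\end{definition}

\begin{definition}[Robust one-round protocol, cf.\ \cite{BCJM21,CU21}]
User $i$ computes a message $R_i$ from $x_i$, public coins $\omega$ and independent private coins. Messages belong to a commutative monoid, and the analyst sees $\omega$ and $\sum_iR_i$. The protocol is \emph{$(\eps,\delta)$-robust} if $(\omega,\sum_{i\in\mathcal H}R_i)$ is $(\eps,\delta)$-DP for every set $\mathcal H$ of at least $n/2$ users.
\end{definition}

Multisets under union give the multi-message shuffle model, and abelian groups give secure aggregation. Robustness means that privacy survives when half of the users drop out. Neither definition limits time, memory or communication.

\subsection{Our Results}

\subsubsection{Our Upper Bound}

\begin{theorem}[Pan-private estimator]\label{thm:ub}
For all $k<d$ and $\gamma\in[0,1]$, there is a polynomial-time $(\eps,\delta)$-pan-private $(k,\gamma)$-estimator with
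\[
n=\tilde O\Big(\big(k^{3/2}+k^{7/2}\gamma\sqrt d\big)\cdot\frac{\log d}{\eps}\Big).
\]
\end{theorem}

\subsubsection{Our Lower Bounds}

In the next two theorems, $d\ge Ck$, $n\ge3k$ and $\delta\le1/(Cn)$, for a large enough constant $C$.

\begin{theorem}[Lower bound for pan-privacy]\label{thm:lb-pan}
For $k\ge2$, every $(\eps,\delta)$-pan-private $(k,0)$-estimator has $n=\Omega(k\log d/\eps)$.
\end{theorem}

\begin{theorem}[Lower bound for one round]\label{thm:lb-one}
For $k\ge4$, every $(\eps,\delta)$-robust one-round $(k,0)$-estimator has $n=\Omega(k\sqrt d/\eps)$. For $k=3$ it has $n=\Omega(d^{1/4}/\eps)$.
\end{theorem}

The hard datasets have rank exactly $k$. So both bounds hold for every $\gamma$, and also under the strong-estimator measure $\sigma_{k+1}/\sigma_k$ of \cite{Tsf24}.

\subsubsection{Implications}

Table~\ref{tab} summarizes the answer to Question~\ref{q:main}. Fix $k\ge2$ and $\eps$, and let $\delta$ be polynomially small in $n$. For every $\gamma\le1/\sqrt d$, the pan-private sample complexity is between $\Omega(\log d)$ and $O(\log d\cdot\log\log d)$. Thus dimension independence is lost as soon as the rank is two, but an exponential saving over the worst case remains. In one round even this saving disappears, and for $k\ge4$ the noisy covariance matrix is essentially optimal on the easiest datasets.

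\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|}
\cline{2-4}
 & Central & Pan-private ($k\ge2$) & One round ($k\ge4$)\\ \hline
\multicolumn{1}{|c|}{Upper Bound} & $\tilde O(k)$ \cite{SS21,Tsf24} & $\tilde O(k^{3/2}\log d)$ & $\tilde O(k\sqrt d)$ \cite{DTTZ14}\\ \hline
\multicolumn{1}{|c|}{Lower Bound} & $k$ & $\Omega(k\log d)$ & $\Omega(k\sqrt d)$\\ \hline
\end{tabular}
\caption{Bounds on $n$ for data of rank exactly $k$ and constant $\eps$.}\label{tab}
\end{table}

\subsection{Other Related Work}

Cheu and Ullman \cite{CU21} proved high-dimensional lower bounds in both of our models, by showing that a random member of a family of distributions is hard to distinguish from the average of the family. For subspaces this testing problem is easy, since a few coordinates suffice to solve it. The difficulty lies in estimation alone.

Recent work on private PCA obtains sharper rates under coherence or distributional assumptions \cite{dN25,DuS26,GKTY26}. Gaucher et al.\ \cite{GLSUZ26} show that an unknown subspace forces dimension-dependent error in mean estimation when there are fewer points than its rank. These works are in the central model. Lower bounds for noiseless regression with bounded memory \cite{SSV19} also concern algorithms that cannot keep their samples, but there the restriction is the size of the state.

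\subsection{Limitations and Future Directions}

At $\gamma=0$, our pan-private bounds differ by a factor of $\sqrt k\log(n/\delta)$. We did not optimize the power of $k$ that multiplies $\gamma$. The accuracy of our algorithm relies on random arrival order, and its privacy is against one intrusion into a stream that is fixed in advance. For one round, the ranks $k=2,3$ are not settled. The restriction to one round matters, since two rounds of shuffling support general secure computation with an honest majority \cite{BHNS20}. Both lower bounds concern information-theoretic privacy.

\subsection{Paper Organization}

Section~\ref{sec:tech} outlines the proofs, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:ub} proves Theorem~\ref{thm:ub}. Section~\ref{sec:lb} proves Theorems~\ref{thm:lb-pan} and~\ref{thm:lb-one}.

\section{Techniques}\label{sec:tech}

\subsection{Upper Bound}

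A Gaussian combination $\sum_ig_ix_i$ lies in the span of the data, and it hides any point that is a combination of the others with small coefficients. This observation underlies the mechanisms of \cite{BBDS12,AKTVZ23,BHS23}. Maintaining such a sum pan-privately raises three problems.

First, a point outside the subspace is not hidden, and it must be rejected before the subspace is known. We learn only a random low-dimensional image of the subspace, to precision about $1/\sqrt d$, by recursive preconditioning in the style of \cite{KLSU19}. This image suffices for a membership test.

Second, the earliest points have nothing to hide behind. We start from isotropic noise and add a first batch with a weight so small that this noise hides it. The batch as a whole is then noise along the subspace, and it can hide a second batch of twice the weight. After $O(\log d)$ doublings, the data dominates the initial noise.

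Third, an intruder who sees the state learns all the noise accumulated so far, and the output could then expose later points. We therefore halve the weights back to their initial value, and finish with isotropic noise. Each point is hidden in the state by the batch before it, and in the output by the batch after it.

\subsection{Lower Bounds}

Let $B$ be a Gaussian matrix with $d$ rows and two or three columns. The points are normalized vectors $By$, for random unit vectors $y$. A useful projection carries $\Omega(d)$ bits of information about $B$.

\paragraph{Pan-privacy.} We measure the information that the state has about $B$ \emph{beyond one sample}. If we condition on the sample being read, an update cannot increase this quantity. Privacy allows us to exchange that sample for a fresh one, at a cost of $\eps$ times the variation of the quantity across samples. Hypercontractivity shows that, for most $y$, conditioning on $By$ changes the information only by a constant factor. So the \emph{logarithm} of the information grows by $O(\eps)$ per step. We take the logarithm before averaging, so that an event of probability $\delta$ costs only $\delta\log d$.

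\paragraph{One round.} Users whose inputs do not depend on $B$ turn the message of every other user into a locally private channel, as in \cite{CU21,NY22}. Averaging a bounded function of $By$ over $y\in\cS_3$ gives a function of $B$ whose gradient is bounded in $L^2$. This is a dimension-free form of the classical smoothing by the Radon transform. Consequently, perturbing the entries of $B$ by about $1/\sqrt d$ changes the analyst's view by $O(n\eps/\sqrt d+n\delta)$ in total variation. However, a view that carries $\Omega(d)$ bits must notice such a perturbation. This last step uses small-set expansion, as do lower bounds for locality-sensitive hashing \cite{MNP07}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\I$ for the identity, and $u_+=\max\{u,0\}$. Projections are orthogonal. Two projections of equal rank satisfy $\norm{P-P'}=\norm{(\I-P')P}$. A standard Gaussian matrix has i.i.d.\ $\cN(0,1)$ entries. All spaces are standard Borel.

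\subsection{Concentration and Perturbation Bounds}

\begin{fact}[\cite{DS01}]\label{f:gauss}
For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$.
\end{fact}

\begin{fact}[\cite{Tro11}, Theorem 2.2]\label{f:chernoff}
Let $Y$ be the sum of $N$ matrices drawn without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $1$. If $0\le u\le\lambda_{\min}(\E Y)$, then $\Pr[\lambda_{\min}(Y)\le u/2]\le ke^{-u/8}$. If $u\ge2e\norm{\E Y}$, then $\Pr[\norm Y\ge u]\le k2^{-u}$.
\end{fact}

\begin{fact}\label{f:dk}
Let $M\succeq0$ have rank $k$, and let $M'$ be symmetric. The projections $P,P'$ onto their top $k$ eigenvectors satisfy $\norm{P-P'}\le2\norm{M-M'}/\lambda_k(M)$.
\end{fact}

Indeed, Weyl's inequality gives $\norm{(\I-P')M}\le2\norm{M-M'}$.

\subsection{Correlated Gaussians}

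Jointly Gaussian standard vectors $w,w'$ are \emph{$\kappa$-correlated} if $\E[w'w^T]=\kappa\I$.

\begin{fact}[\cite{OD14}, Chapter 11]\label{f:hyper}
Let $w,w'$ be $\kappa$-correlated.
\begin{enumerate}
\item For $F,F'\ge0$ and $r=1/(1+|\kappa|)$, we have $\E[F(w)^rF'(w')^r]\le(\E F\cdot\E F')^r$.
\item If $f_j$ is the degree-$j$ part of the Hermite expansion of $f\in L^2$, then $\E[f_j(w)f_l(w')]$ equals $\kappa^j\E f_j^2$ for $j=l$, and is $0$ otherwise.
\end{enumerate}
\end{fact}

\subsection{Differential Privacy}

For distributions or random variables $P,Q$, let $\Delta_\tau(P\|Q)=\sup_A\,(P(A)-e^\tau Q(A))$. If $L$ is the log-likelihood ratio of $P$ to $Q$, then
\begin{equation}\label{eq:hs}
\Delta_\tau(P\|Q)=\E_P(1-e^{\tau-L})_+ .
\end{equation}
This divergence is nonincreasing in $\tau$, and it does not increase when the same randomized map is applied to both sides (data processing). We write $P\approx_{\eps,\delta}Q$ if $\Delta_\eps(P\|Q)$ and $\Delta_\eps(Q\|P)$ are at most $\delta$. This relation is preserved by mixtures. A mechanism is $(\eps,\delta)$-DP if its outputs satisfy this relation on any two datasets that differ in one row.

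\begin{fact}[Gaussian mechanism \cite{DR14}]\label{f:gm}
A function of $\ell_2$-sensitivity $O(1)$ becomes $(\eps,\delta)$-DP after adding i.i.d.\ Gaussian noise of a suitable standard deviation $O(\sqrt{\ln(2/\delta)}/\eps)$.
\end{fact}

The next proposition is a form of the calculation in \cite{BBDS12,AKTVZ23}.

\begin{proposition}\label{p:mask}
Let $\Sigma\succ0$ and $\ell\ge\ln(64/\delta)$. If $v^T\Sigma^{-1}v$ and $v'^T\Sigma^{-1}v'$ are at most $\eps/(12\sqrt q\,\ell)$, then
\[
\cN(0,\Sigma+vv^T)^{\otimes q}\approx_{\eps/2,\,\delta/4}\cN(0,\Sigma+v'v'^T)^{\otimes q}.
\]
\end{proposition}
\begin{proof}
Compare the left side with $\cN(0,\Sigma)^{\otimes q}$, and let $t=v^T\Sigma^{-1}v$. After a linear change of variables, this is a comparison of $\cN(0,(1+t)\I_q)$ with $\cN(0,\I_q)$. Under either law, the log-likelihood ratio is distributed as $\frac12(t'\chi_q^2-q\ln(1+t))$, with $t'\in\{t,t/(1+t)\}$. Except with probability $2e^{-\ell}\le\delta/32$, we have $|\chi^2_q-q|\le2\sqrt{q\ell}+2\ell$ \cite{LM00}. The log-likelihood ratio then has absolute value at most $t(\sqrt{q\ell}+\ell)+qt^2\le\eps/4$. So the two laws are related by $\approx_{\eps/4,\,\delta/32}$. The same holds for $v'$, and we chain the two comparisons.
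\end{proof}

\section{Upper Bound}\label{sec:ub}

\begin{theorem}[Restatement of Theorem~\ref{thm:ub}]\label{thm:ub2}
There is a constant $C$ such that, for all $k<d$ and $\gamma\in[0,1]$, a polynomial-time $(\eps,\delta)$-pan-private $(k,\gamma)$-estimator exists whenever
\[
n\ge C\big(k^{3/2}+k^{7/2}\gamma\sqrt d\big)\,\frac{\ln d\cdot\ln(n/\delta)}{\eps}.
\]
\end{theorem}

\subsection{The Algorithm}

Let $\ell=\ln(n/\delta)$. Our building block is the usual pan-private counter \cite{DNPRY10,AJM20}.

\begin{algo}[Counter]\label{alg:counter}
Start from a square matrix with i.i.d.\ $\cN(0,\varsigma^2)$ entries. For each vector $v$ that is fed to the counter, add $vv^T$ if $\norm v\le4$. At the end, add an independent noise matrix of the same kind, and \emph{release} the symmetric part of the result.
\end{algo}

The content at any one time and the released matrix are together a function of two Gaussian mechanisms on disjoint parts of the input. By Fact~\ref{f:gm}, we can fix $\varsigma=O(\sqrt\ell/\eps)$ so that this pair is $(\eps/2,\delta/4)$-DP.

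Let $K$ be a large absolute constant, and let $\gamma_0=K^{-3}k^{-5/2}$. If $\gamma>\gamma_0$, we feed all the points to one counter and output the projection onto the top $k$ eigenvectors. With probability $0.99$ the noise has norm $O(\sqrt{d\ell}/\eps)$. The loss in $\norm{X\hPi}_F^2$ is at most $2k$ times this norm, which proves the theorem in this case.

Increasing $\gamma$ only enlarges the class of easy datasets. So from now on we assume $\gamma_0/\sqrt d\le\gamma\le\gamma_0$, and set
\begin{gather*}
p=\lceil Kk\ell\rceil,\qquad \rho=K^2k\gamma,\qquad q=\lceil Kk+K^2k^3\rho^2d\rceil,\qquad \theta=\frac{\eps}{K\sqrt q\,\ell},\\
N=\Big\lceil\frac{Kk}\theta\Big\rceil,\qquad J=\Big\lceil\log_2\frac4\rho\Big\rceil,\qquad H=\Big\lfloor\log_2\frac1{Kk^{3/2}\rho}\Big\rfloor .
\end{gather*}
Note that $Kk^{3/2}\rho\le1$, so $H\ge0$.

\begin{algo}[$\mathsf{PanSubspace}$]\label{alg:main}
Read the stream in batches of $N$ points, with a new $p\times p$ counter for each batch.
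\begin{enumerate}
\item Draw $G\in\R^{p\times d}$ with i.i.d.\ $\cN(0,1/p)$ entries, and a standard Gaussian $Z\in\R^{d\times q}$. Let $P_0$ be any rank-$k$ projection in $\R^p$.
\item \emph{Sketch stage.} For $j=1,\dots,J$:
\begin{enumerate}
\item Let $A_j=P_{j-1}+2^{j-1}(\I-P_{j-1})$. For each $x$ in the next batch, feed $A_jGx$ to the counter.
\item Let $W_j$ be the span of the top $k$ eigenvectors of the released matrix. Let $P_j$ be the projection onto $A_j^{-1}W_j$.
\end{enumerate}
\item Let $P=P_J$. Call a point $x$ \emph{accepted} if $\norm{(\I-P)Gx}\le\rho$.
\item \emph{Mask stage.} For $j=0,\dots,2H$, with weight $a_j=2^{\min\{j,\,2H-j\}}\sqrt\theta$:
\begin{enumerate}
\item For each accepted $x$ in the next batch, feed $PGx$ to the counter. If no earlier batch has failed, also add $a_jxg^T$ to $Z$, for a fresh $g\sim\cN(0,\I_q)$.
\item The batch \emph{fails} unless its released matrix $M$ satisfies $PMP\succeq\frac{N}{1000k}P$.
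\end{enumerate}
\item Ignore any remaining points. If a batch failed, output a fixed projection. Otherwise, add a fresh standard Gaussian matrix to $Z$, and output the projection $\hPi$ onto its top $k$ left singular vectors.
\end{enumerate}
\end{algo}

The state consists of $G$, $Z$, the released matrices and the current counter. There are $J+2H+1=O(\log d)$ batches, so the stream in Theorem~\ref{thm:ub2} is long enough. The theorem now follows from Lemmas~\ref{l:priv} and~\ref{l:util} below.

In the rest of this section, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that do not depend on $K$. We say that $G$ \emph{embeds} a subspace if $\frac12\norm v\le\norm{Gv}\le\frac32\norm v$ for all $v$ in it. A released matrix is \emph{accurate} if it is within $N/(Kk)$ of its noiseless value in spectral norm. By Fact~\ref{f:gauss}, $G$ embeds a fixed subspace of dimension at most $k+1$ except with probability $2e^{-p/32}$. Since $N/(Kk)\ge K\sqrt{Kk}\,\ell/\eps\ge5\varsigma\sqrt p$, a released matrix is accurate except with probability $2e^{-p/2}$.

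\subsection{Key Property}

The following lemma shows that a well-spread batch hides every accepted point. It holds for every $P$, so it does not require the sketch stage to succeed.

\begin{lemma}\label{l:key}
Let $\mathcal X\subset\cS_d$ be finite, and suppose that $G$ embeds the span of every $k+1$ or fewer of its points. Let $P$ be any rank-$k$ projection. Let $x$ and $(x_i)_{i\in\mathcal B}$ be accepted points of $\mathcal X$, where $|\mathcal B|\le N$ and
\[
\sum_{i\in\mathcal B}(PGx_i)(PGx_i)^T\succeq\frac N{2000k}P.
\]
If $0<a\le\min\{2a',a_H\}$ and $\Sigma\succeq\I+a'^2\sum_{i\in\mathcal B}x_ix_i^T$, then $a^2x^T\Sigma^{-1}x\le\theta$.
\end{lemma}
\begin{proof}
Consider the vectors $PGw$, for accepted $w\in\mathcal X$. Among them choose a basis $PGb_1,\dots,PGb_r$ of their span with maximal volume (a barycentric spanner \cite{AK08}). Here $r\le k$. By Cramer's rule, every $PGw$ has coefficients in $[-1,1]$ in this basis.

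Define a linear map $L$ on the span by $L(PGb_l)=b_l$. For accepted $w$, let $e_w=w-L(PGw)$. This is a combination of at most $k+1$ accepted points with coefficients in $[-1,1]$, and $PGe_w=0$. Hence $\norm{Ge_w}\le(k+1)\rho$, and the embedding property gives $\norm{e_w}\le4k\rho$.

Since $\norm{PGx}\le3/2$, the assumption on $\mathcal B$ lets us write $PGx=\sum_{i\in\mathcal B}c_iPGx_i$ with $\norm c^2=O(k/N)$. In particular, $\norm c_1=O(\sqrt k)$. By linearity of $L$,
\[
e:=x-\sum_ic_ix_i=e_x-\sum_ic_ie_{x_i},\qquad\text{so}\qquad\norm e=O(k^{3/2}\rho).
\]
Let $F$ be the matrix obtained by appending the columns $a'x_i$ to $\I$. Then $FF^T\preceq\Sigma$, and $ax$ is the image under $F$ of the vector $(ae,\,(a/a')c)$. Therefore
\[
a^2x^T\Sigma^{-1}x\le a_H^2\norm e^2+4\norm c^2=O(\theta/K^2)+O(\theta/K)\le\theta.\qedhere
\]
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{l:priv}
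Algorithm~\ref{alg:main} is $(\eps,\delta)$-pan-private.
\end{lemma}
\begin{proof}
Fix a time $t$ and two streams that differ in position $i$. Let $T$ consist of $G$, all matrices released during the entire run, and the content of the counter at time $t$. The counters never read $Z$, and position $i$ is fed to at most one of them. So $T$ is $(\eps/2,\delta/4)$-DP.

Call $T$ \emph{good} if $G$ embeds the span of every $k+1$ of the $n+1$ points in the two streams, and the released matrix is accurate in every batch that does not contain position $i$. This is the same condition on $T$ for both streams. Under either stream, it fails with probability at most $2(n+1)^{k+1}e^{-p/32}+2ne^{-p/2}\le\delta/4$.

Fix a good $T$. We claim that the conditional laws of the state and output, under the two streams, are related by $\approx_{\eps/2,\,\delta/4}$. Let $Z_t$ be the value of $Z$ at time $t$. Let $Z_+$ be everything added later, including the final noise. Given $T$, these matrices are independent, and each has i.i.d.\ centered Gaussian columns. The state and output are functions of $(T,Z_t,Z_+)$. If $i$ is outside the mask stage, the two conditional laws are identical. So let $i$ belong to mask batch $j$.

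\emph{Case $i\le t$.} The law of $Z_+$ is the same for both streams. The columns of $Z_t$ have covariance $\Sigma+vv^T$, where $\Sigma\succeq\I$ is common to both streams and $v\in\{0,a_jx_i\}$. We show that $v^T\Sigma^{-1}v\le\theta$. For $j=0$ this follows from $a_0^2=\theta$. If $j>0$ and $v\ne0$, then $x_i$ is accepted and no earlier batch failed. So all accepted points of batch $j-1$ were added with weight $a_{j-1}\ge a_j/2$. That batch passed its test with an accurate matrix, and Lemma~\ref{l:key} applies. Proposition~\ref{p:mask} now proves the claim.

\emph{Case $i>t$.} The law of $Z_t$ is the same for both streams. If a batch fails in $T$, the output is fixed and we are done. Otherwise, the columns of $Z_+$ have covariance $\Sigma+vv^T$, with $v$ as above, and $\Sigma\succeq\I$ because of the final noise. For $j=2H$ we use $a_{2H}^2=\theta$. For $j<2H$, all of batch $j+1$ arrives after time $t$, and $a_{j+1}\ge a_j/2$. So Lemma~\ref{l:key} applies to that batch, and Proposition~\ref{p:mask} again proves the claim.

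Composing the claim with the privacy of $T$, and adding the probability that $T$ is not good, gives $(\eps,3\delta/4)$-DP.
\end{proof}

\subsection{Utility}

\begin{lemma}\label{l:util}
Algorithm~\ref{alg:main} is a $(k,\gamma)$-estimator.
\end{lemma}

Fix a $\gamma$-easy dataset $X$. Let $V$ be the span of its top $k$ right singular vectors, and let $\Pi$ be the projection onto $V$. Call $x$ \emph{typical} if $\norm{(\I-\Pi)x}\le K\gamma$. Since $\sigma_k^2\le n/k$, at most $n/(K^2k)$ points are atypical. By Facts~\ref{f:gauss} and~\ref{f:chernoff} and a union bound, the following events all hold with probability $0.99$:
\begin{enumerate}
\item Every batch has at most $N/(Kk)$ atypical points, and satisfies $\sum_i\Pi x_ix_i^T\Pi\succeq\frac N{200k}\Pi$.
\item For every $i$, the matrix $G$ embeds the span of $V$ and $x_i$.
\item Every released matrix is accurate.
\end{enumerate}
Assume that they do. Let $P_U$ be the projection onto $U=GV$, and let $u_i=G\Pi x_i$. Then $\norm{u_i}\le3/2$, and in every batch
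\begin{equation}\label{eq:spread}
\sum_iu_iu_i^T\succeq\frac N{800k}P_U .
\end{equation}

\begin{claim}\label{c:sketch}
For $j=0,\dots,J$, we have $\norm{P_j-P_U}\le2^{-j}$.
\end{claim}
\begin{proof}
The case $j=0$ is trivial. Assume the claim for $j-1$, so that $\norm{A_ju}\le\sqrt2\norm u$ for $u\in U$. A typical point has
\[
\norm{A_j(Gx_i-u_i)}\le\frac4\rho\cdot\frac32K\gamma=\frac6{Kk},
\]
and in particular the counter does not discard it. Each atypical point causes an error of norm $O(1)$. So the released matrix is within $O(N/(Kk))$ of $A_j(\sum_iu_iu_i^T)A_j$. The latter matrix has range $A_jU$. By \eqref{eq:spread} and $A_j\succeq\I$, its $k$th eigenvalue is at least $N/(800k)$. By Fact~\ref{f:dk}, the projections onto $W_j$ and $A_jU$ are within $O(1/K)$ of each other. This settles $j=1$, since $A_1=\I$.

Let $j\ge2$. Every $u\in U$ satisfies
\[
\norm{P_{j-1}A_ju}=\norm{P_{j-1}u}\ge\tfrac{\sqrt3}2\norm u\ge0.6\norm{A_ju}.
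\]
Hence $\norm{P_{j-1}w}\ge\norm w/2$ for all $w\in W_j$, and $P_{j-1}$ maps $W_j$ onto the range of $P_{j-1}$. Given a unit vector $u\in U$, write $A_ju=w+e$ with $w\in W_j$ and $\norm e=O(1/K)$. Choose $w'\in W_j$ with $P_{j-1}w'=P_{j-1}e$, so that $\norm{w'}\le2\norm e$. Then
\[
\norm{u-A_j^{-1}(w+w')}=\norm{A_j^{-1}(e-w')}=2^{1-j}\norm{e-w'}\le2^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:util}]
By Claim~\ref{c:sketch}, $\norm{P-P_U}\le\rho/4$. A typical point has $\norm{(\I-P)Gx}\le\frac32(\rho/4+K\gamma)\le\rho$, so it is accepted. Conversely, if $x$ is accepted, then $Gx$ is within $3\rho/2$ of $U$, and the embedding property gives $\norm{(\I-\Pi)x}\le3\rho$.

Since $K\gamma\le1/(Kk)$, the released matrix of each mask batch is within $O(N/(Kk))$ of $P(\sum_iu_iu_i^T)P$. By \eqref{eq:spread}, this matrix is at least $(1-\rho^2)\frac N{800k}P$. So no batch fails.

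Now condition on the order, on $G$ and on the counters, and write $a=a_H$. The final matrix is $Z=Y+\Xi$. Here $Y$ is the sum of the terms $a_jxg^T$, and $\Xi$ has i.i.d.\ $\cN(0,2)$ entries. Batch $H$ alone shows that the columns of $\Pi Z$ have covariance at least $\frac{a^2N}{400k}\Pi$. Also, $\sum_ja_j^2\le3a^2$ gives $\E\norm{(\I-\Pi)Y}_F^2=O(qa^2N\rho^2)$. By Fact~\ref{f:gauss} and Markov's inequality, with probability $0.95$,
\[
\sigma_k(Z)^2\ge\sigma_k(\Pi Z)^2=\Omega(qa^2N/k),\qquad\norm{(\I-\Pi)Z}^2=O(qa^2N\rho^2+d+q).
\]
Our parameters satisfy $a^2N/k\ge1/(4Kk^3\rho^2)$. Therefore
\[
\norm{\Pi-\hPi}^2\le\frac{\norm{(\I-\Pi)Z}^2}{\sigma_k(Z)^2}=O\Big(k\rho^2+Kk^3\rho^2\Big(1+\frac dq\Big)\Big)=O(1/K).
\]
Finally, $X^TX\succeq\Pi X^TX\Pi$, so
\[
\norm{X\Pi}_F^2-\norm{X\hPi}_F^2\le\tr\big(\Pi X^TX\Pi(\I-\hPi)\big)\le n\norm{\Pi-\hPi}^2\le0.001n.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lb}

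Throughout this section, $n\ge3k$ and $d\ge Ck$ for a large enough constant $C$. We allow any $\delta$, at the price of a term $1/\delta$ in the bounds. Such a term is unavoidable, since publishing each point with probability $\delta$ is $(0,\delta)$-private in both models.

\subsection{Hard Instances}

For $m\in\{2,3\}$, let $B\in\R^{d\times m}$ be standard Gaussian. A \emph{sample of $B$} is a point $By/\norm{By}$, where $y$ is uniform on $\cS_m$. Let $D=d/40$. For a random variable $S$ that is jointly distributed with $B$, define
\[
\Leak(S)=\Delta_D\big((B,S)\,\|\,(B^\circ,S)\big),
\]
where $B^\circ$ is a copy of $B$ that is independent of $S$. As in \cite{DTTZ14,Tsf24}, we gain a factor of $k$ by placing many independent instances side by side.

\begin{lemma}\label{l:hard}
There is an absolute constant $\beta>0$ such that the following holds for every $(k,0)$-estimator with $k\ge m$. One can choose $n_0\le4n/k$ positions, and fix the points in all other positions, so that filling the chosen positions with independent samples of $B$ gives $\Leak(\hPi)\ge\beta$. If $k>m$, then also $n_0\le\lceil n/2\rceil$.
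\end{lemma}
\begin{proof}
Let $W\in\R^{d\times k}$ be standard Gaussian. Divide its columns into $b=\lfloor k/m\rfloor$ \emph{hard} groups of size $m$, and at most two singleton groups. The number $g$ of groups satisfies $k/3\le g\le\min\{k,3b\}$, and $g\ge2$ if $k>m$. Divide the $n$ rows among the groups as evenly as possible. Each group receives at least $\lfloor n/g\rfloor\ge\max\{3,3n/(4g)\}$ rows, and at most $\lceil n/g\rceil\le4n/k$ rows.

Let $x_i=Wy_i/\norm{Wy_i}$, where $y_i$ is a uniform unit vector supported on the group of row $i$. Call a group with $n'$ rows \emph{spread} if $\sum_iy_iy_i^T\succeq\frac{n'}{2m}\I$ on its coordinates. This event has positive probability for each $n'\ge3$, as we see by taking the $y_i$ near the basis vectors in cyclic order. Its probability tends to $1$ as $n'\to\infty$. So it is always at least an absolute constant $c>0$.

Condition on all groups being spread. With probability $0.99$, the singular values of $W/\sqrt d$ lie in $[0.9,1.1]$. In that case $X$ has rank $k$ and $\sigma_k^2\ge(0.9/1.1)^2n/(8k)$, so $X$ is $0$-easy.

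Run the estimator on a random ordering of $X$. A useful output has $\sum_i\norm{(\I-\hPi)x_i}^2\le0.001n$. Any half of the hard groups contains at least $n/8$ rows. So at least half of the hard groups contain a point with $\norm{\hPi x_i}^2\ge1/2$, and the column block $B$ of each such group satisfies
\begin{equation}\label{eq:found}
\norm{\hPi B}_F^2\ge0.4d .
\end{equation}
Hence some fixed hard group satisfies \eqref{eq:found} with probability at least $0.4$. Remove the conditioning for this group only. The probability is then still at least $0.4c$. By averaging, we can fix the order and the points of all other groups while keeping this bound.

For an independent $B^\circ$ and any rank-$k$ projection $\hPi$, the variable $\norm{\hPi B^\circ}_F^2$ is distributed as $\chi^2_{mk}$. Since $\E e^{\chi_r^2/4}=2^{r/2}$, it reaches $0.4d$ with probability at most $2^{3k/2}e^{-d/10}\le e^{-2D}$. Thus $\Leak(\hPi)\ge0.4c-e^{-D}\ge0.2c$.
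\end{proof}

\paragraph{Reduction to finitely many values.} A standard Borel space has a nested sequence of finite partitions $\chi_1,\chi_2,\dots$ that generates its $\sigma$-field. Any event involving $S$ and other variables can be approximated, under two given measures simultaneously, by events that depend on $S$ only through some $\chi_r(S)$. So each divergence $\Delta_\tau$ below is the increasing limit of its versions with $\chi_r(S)$ in place of $S$. We use this to assume that $S$ takes finitely many values.

\subsection{Pan-Private Estimators}

\begin{theorem}[Restatement of Theorem~\ref{thm:lb-pan}]\label{thm:lb-pan2}
For $k\ge2$, every $(\eps,\delta)$-pan-private $(k,0)$-estimator has $n=\Omega\big(k\min\{\ln d/\eps,\,1/\delta\}\big)$.
\end{theorem}

Let $m=2$ and $\Lambda=\ln(1+D)$. Given $(B,S)$, draw an independent uniform $y\in\cS_2$ and put $z=(y,By)$. Draw $B'$ from the law of $B$ given $z$, conditionally independently of $(B,S)$. Our potential is
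\[
\Psi(S)=\int_0^D\Delta_\tau\big((B,y,S)\,\|\,(B',y,S)\big)\,\frac{d\tau}{1+\tau}.
\]

Suppose that $S$ takes finitely many values. Let $\mu(s|B)$ be its law given $B$, and let $\mu(s|z)=\E[\mu(s|B)\mid z]$ and $\mu(s)=\E\mu(s|B)$. Define
\[
\iota=\ln\frac{\mu(S|B)}{\mu(S)},\qquad\iota_y=\ln\frac{\mu(S|B)}{\mu(S|z)},\qquad\psi(u)=\int_0^D(1-e^{\tau-u})_+\frac{d\tau}{1+\tau}.
\]
By \eqref{eq:hs},
\begin{equation}\label{eq:psi}
\Psi(S)=\E\psi(\iota_y)\qquad\text{and}\qquad\E\psi(\iota)\ge\Lambda\cdot\Leak(S).
\end{equation}
The function $\psi$ is nondecreasing and $1$-Lipschitz, with values in $[0,\Lambda]$. Writing $\bar u=\min\{u_+,D\}$, we also have
\begin{equation}\label{eq:log}
\ln(1+\bar u)-1\le\psi(u)\le\ln(1+\bar u).
\end{equation}

The next lemma makes no privacy assumption. It is the step that fails for a single direction, where one sample determines $B$.

\begin{lemma}\label{l:onesample}
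There is an absolute constant $C_0$ such that $\E|\psi(\iota_y)-\psi(\iota)|\le C_0$ for every $S$ with finitely many values.
\end{lemma}
\begin{proof}
In one direction,
\[
\E(\psi(\iota_y)-\psi(\iota))_+\le\E e^{\iota_y-\iota}=\E\frac{\mu(S)}{\mu(S|z)}\le1 .
\]
For the other direction, let $\eta\in(0,1/2]$ and suppose that $\psi(\iota)-\psi(\iota_y)\ge1+\ln(1/\eta)$. By \eqref{eq:log}, $1+\bar\iota_y\le\eta(1+\bar\iota)$. In particular $\bar\iota_y<D$, and so the event
\[
\mathcal E_y=\{\iota\ge1/(2\eta)\ \text{ and }\ \iota_y\le\eta\iota\}
\]
occurs. It suffices to prove $\Pr[\mathcal E_y]=O(\eta^{1/8})$, since $\psi(\iota)-\psi(\iota_y)$ then has an exponential upper tail.

Fix $y,y'\in\cS_2$, and let $z'=(y',By')$ and $\kappa=|\langle y,y'\rangle|$. The vectors $By$ and $By'$ are $\pm\kappa$-correlated. For each $s$, the ratio $\mu(s|z)/\mu(s)$ is a function of $By$ with mean $1$, and similarly for $z'$. By Fact~\ref{f:hyper},
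\begin{equation}\label{eq:hc}
\E\exp\Big(\frac{(\iota-\iota_y)+(\iota-\iota_{y'})}{1+\kappa}-\iota\Big)
\le\sum_s\mu(s)\,\E_B\Big(\frac{\mu(s|z)}{\mu(s)}\cdot\frac{\mu(s|z')}{\mu(s)}\Big)^{\frac1{1+\kappa}}\le1 .
\end{equation}
Suppose that $1-\kappa\ge4\sqrt\eta$. On $\mathcal E_y\cap\mathcal E_{y'}$, the exponent in \eqref{eq:hc} is at least
\[
\iota\cdot\frac{1-\kappa-2\eta}{1+\kappa}\ge\iota\sqrt\eta\ge\frac1{2\sqrt\eta}.
\]
So this intersection has probability at most $e^{-1/(2\sqrt\eta)}$.

Now let $y,y'$ be independent and uniform. Then $\Pr[1-\kappa<4\sqrt\eta]=O(\eta^{1/4})$. Given $(B,S)$, the events $\mathcal E_y$ and $\mathcal E_{y'}$ are independent and equally likely. By Jensen's inequality,
\[
\Pr[\mathcal E_y]^2\le\Pr[\mathcal E_y\cap\mathcal E_{y'}]=O(\eta^{1/4}).\qedhere
\]
\end{proof}

\begin{lemma}[One update]\label{l:step}
Let $y$ be uniform on $\cS_2$ and independent of $(B,S^-)$. Let $S$ be obtained by applying a randomized map to $S^-$ and $z=(y,By)$. Write $\nu(\cdot|B,z)$ for the law of the result given $B$, when the second argument of the map is set to $z$. If $\nu(\cdot|B,z)\approx_{\eps,\delta}\nu(\cdot|B,z')$ for all $B,z,z'$, then
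\[
\Psi(S)\le\Psi(S^-)+O(\eps+\Lambda\delta).
\]
\end{lemma}
\begin{proof}
The hypotheses pass to $\chi_r(S)$, so by monotone convergence we may assume that $S$ takes finitely many values. Let $\nu(s|z)=\E[\nu(s|B,z)\mid z]$. The law $\mu(\cdot|B)$ is a mixture of the laws $\nu(\cdot|B,z')$. This gives the first relation below, and averaging it over $B$ given $z$ gives the second:
\begin{equation}\label{eq:close}
\nu(\cdot|B,z)\approx_{\eps,\delta}\mu(\cdot|B),\qquad\nu(\cdot|z)\approx_{\eps,\delta}\mu(\cdot|z).
\end{equation}
We consider two laws of $(B,y,S)$. Under $\E_\nu$, we have $S\sim\nu(\cdot|B,z)$, so $z$ is the sample that was read. Under $\E_\mu$, we have $S\sim\mu(\cdot|B)$, so $z$ is a fresh sample. The functions $\iota$ and $\iota_y$ are always defined through $\mu$, and $\Psi(S)=\E_\mu\psi(\iota_y)$.

\emph{Step 1: data processing.} Apply the update to the two triples $(B,y,S^-)$ and $(B',y,S^-)$ that define $\Psi(S^-)$. Since $B'y=By$, the new state has conditional law $\nu(\cdot|B,z)$ in the first triple and $\nu(\cdot|z)$ in the second. Hence
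\[
\E_\nu\psi(\iota^*)\le\Psi(S^-),\qquad\text{where}\quad\iota^*=\ln\frac{\nu(S|B,z)}{\nu(S|z)}.
\]

\emph{Step 2: changing the likelihood ratio.} We have $\iota_y=\iota^*+L_1+L_2$, where
\[
L_1=\ln\frac{\mu(S|B)}{\nu(S|B,z)},\qquad L_2=\ln\frac{\nu(S|z)}{\mu(S|z)}.
\]
By the properties of $\psi$, and since $\Lambda\ge1$,
\[
\psi(\iota_y)\le\psi(\iota^*)+2\eps+(L_1-\eps)_++\Lambda\min\{1,(L_2-\eps)_+\}.
\]
The first relation in \eqref{eq:close} gives $\E_\nu(L_1-\eps)_+\le\E_\nu(e^{L_1-\eps}-1)_+\le\delta$. The second, with \eqref{eq:hs}, gives $\E_\nu\min\{1,(L_2-\eps)_+\}\le2\E_\nu(1-e^{\eps-L_2})_+\le2\delta$. Thus
\[
\E_\nu\psi(\iota_y)\le\E_\nu\psi(\iota^*)+2\eps+3\Lambda\delta .
\]

\emph{Step 3: changing the sample.} Let $h=\psi(\iota_y)-\psi(\iota)$, so that $|h|\le\Lambda$. The pair $(B,S)$, which determines $\iota$, has the same distribution under both laws. By \eqref{eq:close}, the two laws are related by $\approx_{\eps,\delta}$. Apply this relation to the positive and negative parts of $h$, and then use Lemma~\ref{l:onesample}:
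\[
\E_\mu\psi(\iota_y)-\E_\nu\psi(\iota_y)=\E_\mu h-\E_\nu h\le(e^\eps-1)\E_\mu|h|+2\Lambda\delta\le2C_0\eps+2\Lambda\delta .
\]
Adding the three steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-pan2}]
Take the stream given by Lemma~\ref{l:hard} with $m=2$. Let $S^{(j)}$ be the state just after the $j$th sample of $B$, and let $S^{(0)}$ be a constant. All other points are fixed, so $S^{(j)}$ is a randomized function of $S^{(j-1)}$ and the $j$th sample. Pan-privacy, averaged over the earlier samples, gives the hypothesis of Lemma~\ref{l:step}. Since $\Psi(S^{(0)})=0$, we obtain $\Psi(S^{(n_0)})=O(n_0(\eps+\Lambda\delta))$.

By \eqref{eq:psi} and Lemma~\ref{l:onesample}, we have $\Lambda\cdot\Leak(S)\le\Psi(S)+C_0$ for every $S$ with finitely many values, and therefore for every $S$. The output is a randomized function of $S^{(n_0)}$, so
\[
\beta\Lambda\le C_0+O(n_0(\eps+\Lambda\delta)).
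\]
For large $C$ we have $C_0\le\beta\Lambda/2$ and $\Lambda=\Theta(\ln d)$. The theorem follows from $n_0\le4n/k$.
\end{proof}

\subsection{One-Round Estimators}

\begin{theorem}[Restatement of Theorem~\ref{thm:lb-one}]\label{thm:lb-one2}
Let $m\in\{2,3\}$ and $k>m$. Every $(\eps,\delta)$-robust one-round $(k,0)$-estimator has $n=\Omega\big(k\min\{d^{(m-1)/4}/\eps,\,1/\delta\}\big)$.
\end{theorem}

Let $\kappa=1-2/D$, and let $\widetilde B$ be $\kappa$-correlated with $B$.

\begin{lemma}\label{l:smooth}
For bounded $f\colon\R^d\to\R$, let $\bar f(B)=\E_yf(By)$, with $y$ uniform on $\cS_m$. Then
\[
\E\big(\bar f(B)-\bar f(\widetilde B)\big)^2\le2(2/D)^{(m-1)/2}\sup|f|^2 .
\]
\end{lemma}
\begin{proof}
Let $f=\sum_jf_j$ be the Hermite expansion. For a unit vector $y$, the function $B\mapsto f_j(By)$ has pure Hermite degree $j$. So the degree-$j$ part of $\bar f$ is $\bar f_j(B)=\E_yf_j(By)$. By Fact~\ref{f:hyper},
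\[
\E\bar f_j^{\,2}=\E_{y,y'}\langle y,y'\rangle^j\cdot\E f_j^2 .
\]
For $m=3$, the inner product is uniform on $[-1,1]$, so $\E|\langle y,y'\rangle|^j=1/(j+1)$. For $m=2$, the moments $w_j=\E|\langle y,y'\rangle|^j$ decrease and satisfy Wallis's identity $w_jw_{j-1}=2/(\pi j)$. In both cases the $j$th moment is at most $j^{-(m-1)/2}$ for $j\ge1$. Moreover, $1-\kappa^j\le\min\{1,2j/D\}\le(2j/D)^{(m-1)/2}$. Hence
\[
\E\big(\bar f(B)-\bar f(\widetilde B)\big)^2=2\sum_{j\ge1}(1-\kappa^j)\E\bar f_j^{\,2}\le2(2/D)^{(m-1)/2}\sum_j\E f_j^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:expand}
If $S$ has law $\mu(\cdot|B)$ given $B$, then $\E\,\TV\big(\mu(\cdot|B),\mu(\cdot|\widetilde B)\big)\ge\frac12\Leak(S)$.
\end{lemma}
\begin{proof}
Passing to $\chi_r(S)$ cannot increase the left side, so assume that $S$ takes finitely many values. Let $A_{s,u}=\{B:\mu(s|B)>u\}$, and let $\pi_{s,u}$ be its Gaussian measure. For $u\ge e^D\mu(s)$, Markov's inequality gives $\pi_{s,u}\le e^{-D}$. By Fact~\ref{f:hyper}, both $B$ and $\widetilde B$ then lie in $A_{s,u}$ with probability at most $\pi_{s,u}^{2/(1+\kappa)}\le\pi_{s,u}/e$. Therefore
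\begin{align*}
\E\,\TV\big(\mu(\cdot|B),\mu(\cdot|\widetilde B)\big)
&=\sum_s\int_0^\infty\Pr[B\in A_{s,u},\ \widetilde B\notin A_{s,u}]\,du\\
&\ge\frac12\sum_s\int_{e^D\mu(s)}^\infty\pi_{s,u}\,du
=\frac12\sum_s\E\big(\mu(s|B)-e^D\mu(s)\big)_+ .
\end{align*}
The last sum equals $\Leak(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-one2}]
Take the inputs given by Lemma~\ref{l:hard}, and let $S$ be the analyst's view. Then $\Leak(S)\ge\beta$, and at least $\lfloor n/2\rfloor$ users have fixed inputs.

Consider one of the other $n_0$ users. Let $Q_w$ be the joint law of $\omega$ and of the sum of the messages of this user and all the fixed users, when this user holds $w/\norm w$. Let $Q$ be any one of these laws. Robustness gives $Q_w\approx_{\eps,\delta}Q$ for all $w\ne0$.

Take a jointly measurable density of the absolutely continuous part of $Q_w$ with respect to $Q$. Clip it to $[e^{-\eps},e^\eps]$, and write the result at the point $s$ as $1+f^s(w)$. Then $|f^s(w)|\le2\eps$, and the measure $(1+f^s(w))\,Q(ds)$ is within $2\delta$ of $Q_w$ in $L^1$ distance. By Lemma~\ref{l:smooth} and the Cauchy--Schwarz inequality,
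\begin{equation}\label{eq:oneuser}
\E\,\TV\big(\E_yQ_{By},\,\E_yQ_{\widetilde By}\big)\le\frac12\int\E\big|\overline{f^s}(B)-\overline{f^s}(\widetilde B)\big|\,Q(ds)+2\delta=O\big(\eps D^{-(m-1)/4}+\delta\big).
\end{equation}

For fixed $B$ and $\widetilde B$, switch the $n_0$ users from samples of $B$ to samples of $\widetilde B$, one at a time. In each switch, the messages of the other $n_0-1$ users can be generated from $\omega$, $B$ and $\widetilde B$, and then added to the sum. By data processing, the expected change in the law of the view is bounded by \eqref{eq:oneuser}. Lemma~\ref{l:expand} now gives
\[
\beta/2\le O\big(n_0(\eps D^{-(m-1)/4}+\delta)\big),
\]
and the theorem follows from $n_0\le4n/k$.
\end{proof}

\end{document}
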